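# The price of a global dithering scale in one-bit covariance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covariance estimation from $n$ subgaussian samples whose entries are recorded by two dithered one-bit quantizers. With a separate dithering scale for each entry, the operator norm error is known to be of order $\sqrt{r/n}$ up to logarithms, where $r$ is the effective rank. With one scale shared by all entries, the known bounds involve the ambient dimension instead. We determine what a shared scale can achieve if it may change from sample to sample. In high dimension, and up to logarithms, the minimax rate is $(r/n)^{1/4}$. It becomes $(r/n)^{1/3}$ if the dithers are stored, and $(r/n)^{1/2}$ if each of the two quantizers has its own global scale. The estimators need no prior knowledge of the covariance matrix, while the lower bounds allow feedback and knowledge of all variances. In the first setting we also show that the sample complexity for accuracy $\varepsilon$ has exact order $r\log^2(r)/\varepsilon^4$.

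## 1 Introduction

The covariance matrix $\Sigma=\mathbb E(XX^T)$ of a mean-zero subgaussian vector $X\in\mathbb R^p$ can often be learned from far fewer than $p$ samples. Given $n\ge r(\Sigma)$ i.i.d. copies $X_1,\dots,X_n$, the sample covariance matrix has operator norm error $O(\|\Sigma\|\sqrt{r(\Sigma)/n})$, where $r(\Sigma)=\operatorname{Tr}(\Sigma)/\|\Sigma\|$ is the *effective rank* [11].

In a large sensor array, the samples are typically available only after coarse quantization. Dirksen, Maly and Rauhut [8] showed that $\Sigma$ can be estimated from the sign vectors

$$Y_k=\operatorname{sign}(X_k+\lambda_k\tau_k),\qquad \bar Y_k=\operatorname{sign}(X_k+\bar\lambda_k\bar\tau_k),\tag{1}$$

where the dithers $\tau_k,\bar\tau_k$ are independent and uniform in $[-1,1]^p$. They used a fixed, tuned scale $\lambda_k=\bar\lambda_k=\lambda$. Dirksen and Maly [7] replaced it by a *global* data-driven scale computed from the norms $\|X_j\|_\infty$, $j<k$. Following Chen and Ng [2], they also analyzed *entry-wise* scales. A simplified form of their two guarantees reads as follows.

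**Theorem 1** ([7, Theorems 4 and 7]). *Let $X$ be mean-zero and $K$-subgaussian, and let $\theta\gtrsim_K\log(2np)$. Each of the two estimators of [7] has, with probability at least $1-4e^{-\theta}$, operator norm error*

$$\lesssim_K\theta^6\Big(\sqrt{\|\Sigma\|D/n}+D/n\Big),$$

*where $D=p\max_i\Sigma_{ii}$ for the global scale and $D=\operatorname{Tr}(\Sigma)$ for entry-wise scales.*

The second bound is much stronger when the variances are uneven. However, it needs a gain control at every sensor, and [7, Remark 8] points out that its acquisition cost is that of full-precision sampling. This raises a question: *is the gap in Theorem 1 a weakness of one estimator, or the price of using a global scale at all?*

We show that it is partly each. The polynomial dependence on $p$ can be removed, but the exponent of the rate then has to change.

### 1.1 Notation

We write $a\lesssim_K b$ if $a\le Cb$ for a constant $C$ depending only on $K$, and omit the subscript for absolute constants. Two-sided bounds are written with $\simeq$. For a random variable $\xi$ let $\|\xi\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{\xi^2/t^2}\le2\}$. For a random vector $V$ put

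$$\|V\|_{L^q}=(\mathbb E\|V\|_2^q)^{1/q},\qquad \|V\|_{\psi_2}=\sup_{\|x\|_2=1}\|\langle V,x\rangle\|_{\psi_2}.$$

We call $X$ *$K$-subgaussian* if $\|\langle X,x\rangle\|_{\psi_2}^2\le K^2x^T\Sigma x$ for all $x$. Standard facts on subgaussian variables are used as in [16, Chapter 2].

Set $\sigma_i^2=\Sigma_{ii}$, $s=\max_i\sigma_i$ and $\rho=\operatorname{Tr}(\Sigma)/s^2$, so that $1\le r(\Sigma)\le\rho\le p$. The class $\mathcal P(p,r,K)$ consists of all mean-zero $K$-subgaussian laws on $\mathbb R^p$ with $\|\Sigma\|\le1$ and $\operatorname{Tr}(\Sigma)\le r$.

The squared Hellinger distance is $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is jointly convex, subadditive over products, and at most twice the total variation distance. All projections are orthogonal.

### 1.2 Organization

Section 2 describes the estimators and states the results. Section 3 places them in the literature. The proofs occupy Section 4 and Appendix A.

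## 2 Main results

We compare three ways of operating the quantizer (1), each labelled by an exponent $\gamma$.

| Setting | Scales | Retained from sample $k$ | $\gamma$ |
|---|---|---|---|
| (A) | $\lambda_k=\bar\lambda_k$ | $Y_k,\bar Y_k$ | 2 |
| (B) | $\lambda_k=\bar\lambda_k$ | $Y_k,\bar Y_k,\tau_k,\bar\tau_k$ | 1 |
| (C) | $\lambda_k,\bar\lambda_k$ may differ | $Y_k,\bar Y_k$ | 0 |

A *scheme* has access to independent randomness and to the exact norms $\|X_1\|_\infty,\dots,\|X_n\|_\infty$. It chooses the positive scalars $\lambda_k,\bar\lambda_k$ as arbitrary functions of this information and of the data retained before time $k$. At the end it outputs an estimate of $\Sigma$. The method of [8] and the global method of [7] are schemes in setting (A).

The minimax rate in all three settings turns out to be, up to logarithms,

$$\Phi_\gamma(n,p,r)=\min\Big\{\Big(\frac rn\Big)^{\frac1{2+\gamma}},\ \Big(\frac pr\Big)^{\gamma/4}\sqrt{\frac rn}\Big\}.$$

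### 2.1 Sweeping the dithering scale

The idea is to saturate the strong entries on purpose for part of the time. This reveals a low-dimensional subspace that approximately contains the weak entries, and the dithering noise outside this subspace can then be discarded.

Fix an integer confidence parameter $\theta$. Every step below uses fresh batches of $N=\lfloor n/(2\theta^2)\rfloor$ samples. Put

$$U_k=\lambda_kY_k\ \text{ in (A) and (C)},\qquad U_k=\lambda_k\big(Y_k-\operatorname{sign}(\tau_k)\big)\ \text{ in (B)},$$

and define $\bar U_k$ analogously.

**Step 1.** Let $M$ be the maximum of $\|X_k\|_\infty$ over one batch. If $M=0$, output $0$. Otherwise set $L_j=2^{1-j}\sqrt\theta M$ for $1\le j\le\theta$.

**Step 2.** For each $j$, quantize one batch with both scales equal to $L_j$, and let $\hat F_{ij}$ be the batch average of $Y_{ki}\bar Y_{ki}$. Let $j(i)$ be the first $j$ with $\hat F_{ij}\ge1/(4\theta)$, or $j(i)=\theta$ if there is none. Define

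$$\Lambda_i=L_{j(i)},\qquad I_j=\{i:j(i)=j\},\qquad\hat\rho=\sum_i\Lambda_i^2\Big/\max_i\Lambda_i^2,$$

and let $\Pi_j$ be the coordinate projection onto $I_j$.

In settings (A) and (B), continue as follows.

**Step 3.** Let $d=\min\{N,\lceil n^{2/(2+\gamma)}\hat\rho^{\gamma/(2+\gamma)}\rceil\}$. For each $j$, quantize $d$ samples at scale $L_j$, and let $P^{(j)}$ be the projection onto the span of the resulting vectors $\Pi_jY_k$. Set $P=\sum_jP^{(j)}$ if $d<p$, and $P=\mathrm{Id}$ otherwise.

**Step 4.** Quantize one batch at scale $L_1$ and output

$$\hat\Sigma=P\Big(\frac1N\sum_kU_k\bar U_k^T\Big)P.$$

In setting (C), Steps 3 and 4 are replaced by a single step. For each pair $(j,j')$, quantize one batch with $\lambda_k=L_j$ and $\bar\lambda_k=L_{j'}$. The $I_j\times I_{j'}$ block of $\hat\Sigma$ is the corresponding block of $\frac1N\sum_kU_k\bar U_k^T$.

**Theorem 2.** *For every $K$ there are $C,c>0$ with the following property. Let $X$ be mean-zero and $K$-subgaussian with $\Sigma\ne0$. Suppose that $\theta\ge C\log(2np)$ and $n\ge\max\{\theta^6,r(\Sigma)\}$. In each of the three settings, with probability at least $1-e^{-c\theta}$,*

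$$\|\hat\Sigma-\Sigma\|\lesssim_K\theta^7\|\Sigma\|\sqrt{\frac{\kappa\,r(\Sigma)}n},\qquad\kappa=1+\min\Big\{\Big(\frac n\rho\Big)^{\frac\gamma{2+\gamma}},\Big(\frac p\rho\Big)^{\frac\gamma2}\Big\}.$$

*In particular, $\|\hat\Sigma-\Sigma\|\lesssim_K\theta^7\|\Sigma\|\,\Phi_\gamma(n,p,r(\Sigma))$.*

In setting (A) we have $\kappa\operatorname{Tr}(\Sigma)\le2ps^2$. Up to logarithms, the bound is therefore never worse than the global bound in Theorem 1. Unlike that bound, it is small as soon as $n$ exceeds the effective rank by a polylogarithmic factor. In setting (C), two global scales do the work of $p$ entry-wise ones.

**Remark 3.** The construction uses neither $\Sigma$ nor $K$. The choice $\theta=\lceil\log^2(2np)\rceil$ satisfies $\theta\ge C\log(2np)$ for any fixed $K$ once $np$ is large. We have not optimized the powers of $\theta$.

### 2.2 Lower bounds

The matching lower bound is not tied to uniform dithers. Describe a randomized scalar quantizer by the laws $Q_x$ of its output on input $x\in\mathbb R$. A *single-scale scheme for $Q$* is defined as before, except that at time $k$ it retains conditionally independent outputs with laws $Q_{X_{ki}/\lambda_k}$, $1\le i\le p$. We assume that $Q$ resolves very small and very large magnitudes poorly:

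$$H^2(Q_x,Q_{3x})\le A\min\{|x|^\gamma,|x|^{-\gamma}\}\qquad\text{for all }x\ne0.\tag{2}$$

**Theorem 4.** *There is an absolute constant $K_0$ with the following property. Let $Q$ satisfy (2) with $A\ge1$ and $\gamma\ge0$, and let $3\le r\le\min\{n,p\}$. For every single-scale scheme for $Q$ there is a law in $\mathcal P(p,r,K_0)$ under which, with probability greater than $1/3$,*

$$\|\hat\Sigma-\Sigma\|\gtrsim A^{-1}\Phi_\gamma(n,p,r).$$

*In particular, this holds for every scheme in settings (A), (B) and (C), with $\gamma=2,1,0$, respectively, and with $A$ an absolute constant.*

Thus Theorem 2 is minimax optimal up to logarithms in all three settings. Over $\mathcal P(p,r,K)$, the global bound of Theorem 1 is optimal only once $n$ reaches about $p^2/r$.

**Remark 5.**

1. The hard laws have identical one-dimensional marginals, so knowing the variances does not help. They are not Gaussian, and we make no claim about the Gaussian subclass.
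2. Suppose a quantizer compares its input with finitely many random thresholds that have bounded densities and finite means. A threshold falls between $x$ and $3x$ with probability $O(\min\{|x|,1/|x|\})$, so (2) holds with $\gamma=1$, even if the thresholds are stored. With a single scale, no fixed multi-bit converter of this kind beats $\Phi_1$.
3. If the entries are divided in advance into $G\le p/r$ groups with separate scales, the bound persists with $\lceil p/G\rceil$ in place of $p$. It suffices to support the hard laws on the largest group.

The exponents have a simple explanation. Take one entry of size $1$ and $d=r/\delta^2$ entries of size $\delta$, and hide their correlation in their magnitudes. A sample is useful only if both kinds of magnitude are resolved. By (2), at scale $\lambda$ the first kind yields information at most $A\lambda^\gamma$ and the second at most $A(\delta/\lambda)^\gamma$. We will show that these quantities multiply, so that $\lambda$ cancels. Accuracy $\delta$ then needs about $d/\delta^\gamma=r/\delta^{2+\gamma}$ samples.

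### 2.3 The exact sample complexity

In setting (A) the logarithmic gap can be closed. Let $n^*(\varepsilon)$ be the least $n$ for which some scheme in this setting has error at most $\varepsilon$ with probability at least $2/3$, for every law in $\mathcal P(p,r,K)$. Here the scheme may depend on $r$, $K$ and $\varepsilon$.

**Theorem 6.** *For every $K\ge K_0$ there is $\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, $r\ge3$ and $r/\varepsilon^2\le p\le\exp(\varepsilon^{-1/100})$, then*

$$n^*(\varepsilon)\simeq_K\frac{r\log^2 r}{\varepsilon^4}.$$

Without quantization the sample complexity is of order $r/\varepsilon^2$. The factor $\log^2r$ appears because a subgaussian vector can hide a correlation in entries of size $\sqrt{\log r}$, and the dithers must be large enough to reach them.

## 3 Related work

### 3.1 Quantized covariance estimation

The closest works are [2, 7, 8]. Their unmasked bounds for a global scale involve $ps^2$, and the effective rank bounds in [2, 7] rely on entry-wise scales. Heavy tails and sparsity are treated in [3], and Gaussian Toeplitz models with a fixed threshold in [4].

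The lower bounds in [4, 8] are inherited from unquantized problems. Rahmani, Yassaee and Aref [14] prove lower bounds in terms of communication budgets. Neither type can distinguish (A) from (C), which retain the same number of bits. The value of adaptive thresholds in scalar mean estimation is studied by Lau and Scarlett [12]. To our knowledge, the statistical cost of sharing a scale across entries has not been determined before.

### 3.2 Techniques

Varying a common gain is familiar from exposure bracketing in photography [5]. The distinction between (A) and (B) is that between non-subtractive and subtractive dither [10], and the correction by $\operatorname{sign}(\tau_k)$ is used in binary choice models [13]. Approximating a covariance matrix on the span of a few samples is a standard idea in randomized linear algebra, see [15]. Appendix A uses a multilevel decomposition in the spirit of [9]. Our lower bounds use Assouad's method with the chain rule for relative entropy, as is customary for interactive protocols [1].

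## 4 Proofs

Sections 4.1 and 4.2 control the quantization noise and the bias caused by $P$. Sections 4.3 and 4.4 prove Theorems 2 and 4.

In Sections 4.1–4.3 we assume $\theta\ge C\log(2np)$, with $C=C(K)$ large, and $n\ge\theta^6$. Thus $N\ge\max\{\theta^3,n/(4\theta^2)\}$. Union bounds over polynomially many events in $n$ and $p$ only change the constant $c=c(K)$ in $e^{-c\theta}$.

### 4.1 Control of the quantization noise

Consider one sample at scale $\lambda$, and let $[X]_\lambda$ be its entry-wise clipping to $[-\lambda,\lambda]$. In all settings $\mathbb E(U\mid X)=[X]_\lambda$. Define

$$\xi=U-[X]_\lambda,\qquad V=X+\xi,$$

and likewise $\bar\xi,\bar V$. Then $V_i=U_i$ whenever $|X_i|\le\lambda$. Given $X$, all entries of $\xi$ and $\bar\xi$ are independent and centered, and $|\xi_i|\le2\lambda$. Hence

$$\mathbb E(V\bar V^T)=\Sigma,\qquad\|\langle V,x\rangle\|_{\psi_2}^2\lesssim_Kx^T\Sigma x+\lambda^2\|x\|_2^2.\tag{3}$$

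In (A) and (C), $\mathbb E(\xi_i^2\mid X)=\lambda^2-[X_i]_\lambda^2$. In (B), $U_i$ equals $2\lambda\operatorname{sign}(X_i)$ with conditional probability $\min\{|X_i|,\lambda\}/(2\lambda)$ and vanishes otherwise. There we have $\mathbb E(\xi_i^2\mid X)\le2\lambda|X_i|$.

We use the following inequality from [6, Theorem 6.2], also stated in [7]. If the $\Theta_k$ are independent centered random matrices with at most $p$ rows and columns, and $q\ge\max\{2,\log p\}$, then

$$\Big(\mathbb E\Big\|\sum_k\Theta_k\Big\|^q\Big)^{1/q}\lesssim\sqrt q\max\Big\{\Big\|\sum_k\mathbb E\Theta_k^T\Theta_k\Big\|,\Big\|\sum_k\mathbb E\Theta_k\Theta_k^T\Big\|\Big\}^{1/2}+q\Big(\mathbb E\max_k\|\Theta_k\|^q\Big)^{1/q}.\tag{4}$$

**Lemma 7.** *Let $W,\bar W$ be possibly dependent random vectors of dimension at most $p$, both satisfying $\|\cdot\|_{\psi_2}^2\le a$ and $\|\cdot\|_{L^{2\theta}}^2\le b$. For $n'\le n$ independent copies of the pair, with probability at least $1-e^{-\theta}$,*

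$$\Big\|\frac1{n'}\sum_kW_k\bar W_k^T-\mathbb E(W\bar W^T)\Big\|\lesssim\sqrt{\frac{ab\theta}{n'}}+\frac{b\theta}{n'}.$$

*Proof.* Let $\Theta_k=W_k\bar W_k^T-\mathbb E(W\bar W^T)$. For a unit vector $x$, Cauchy–Schwarz gives

$$x^T\mathbb E(\Theta_k\Theta_k^T)x\le\mathbb E\|\bar W\|_2^2\langle W,x\rangle^2\lesssim ab,$$

and the same holds for $\Theta_k^T\Theta_k$. Moreover, $(\mathbb E\max_k\|\Theta_k\|^\theta)^{1/\theta}\le2n^{1/\theta}b\lesssim b$. Apply (4) with $q=\theta$ and then Markov's inequality. ∎

### 4.2 Control of the bias

We first show that Step 2 finds the scale of every relevant entry. Let $\mathcal E$ be the event that $|X_{ki}|\le\sqrt\theta\sigma_i/2$ for all $k$ and $i$.

**Lemma 8.** *With probability at least $1-e^{-c\theta}$, the event $\mathcal E$ occurs and*

$$\tfrac12\sqrt\theta s\le L_1\le\tfrac12\theta s,\qquad\tfrac14\theta\sigma_i^2\le\Lambda_i^2\le8\theta\sigma_i^2+s^2/p\quad\text{for all }i.\tag{5}$$

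*The bounds (5) imply $\sum_i\Lambda_i^2\simeq\theta\operatorname{Tr}(\Sigma)$, $\max_i\Lambda_i^2\simeq\theta s^2$ and $\hat\rho\simeq\rho$.*

*Proof.* We have $\mathbb P(\mathcal E^c)\le2np\,e^{-\theta/(4K^2)}$, and $M\le\sqrt\theta s/2$ on $\mathcal E$. By the Paley–Zygmund inequality, an entry of maximal variance exceeds $s/2$ in modulus with probability $\gtrsim_K1$. So $M\ge s/2$ with probability at least $1-e^{-cN}$. This gives the bounds on $L_1$, and also $L_\theta^2\le4^{-\theta}\theta^2s^2\le s^2/p$.

Given $M$, the mean of $\hat F_{ij}$ is $F_i(L_j)$, where $F_i(\lambda)=\mathbb E\min\{1,X_i^2/\lambda^2\}$ is non-increasing. Since $N\ge\theta^3$, Hoeffding's inequality shows that with probability at least $1-2p\theta e^{-\theta/128}$,

$$|\hat F_{ij}-F_i(L_j)|\le\frac1{8\theta}\quad\text{for all }i,j.$$

If $\hat F_{ij}\ge1/(4\theta)$, then $\sigma_i^2/L_j^2\ge F_i(L_j)\ge1/(8\theta)$. Together with the estimate on $L_\theta$, this proves the upper bound on $\Lambda_i$.

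The lower bound is clear if $j(i)=1$ or $\sigma_i=0$. Otherwise the test failed at index $j(i)-1$, so $F_i(2\Lambda_i)<3/(8\theta)$. On the other hand, $\min\{1,x^2\}\ge x^2-x^4$ yields

$$F_i(\sqrt\theta\sigma_i)\ge\frac1\theta-\frac{\mathbb EX_i^4}{\theta^2\sigma_i^4}\ge\frac1{2\theta}.$$

Monotonicity gives $2\Lambda_i>\sqrt\theta\sigma_i$. ∎

From now on we condition on an outcome of Steps 1 and 2 that satisfies (5). We do not condition on $\mathcal E$. Instead, we prove estimates for the vectors $V_k$ and transfer them by a union bound. This is possible because, on $\mathcal E$, we have $V_{ki}=U_{ki}$ whenever $\lambda_k\ge\Lambda_i$.

**Lemma 9.** *If Step 3 is run with any $1\le d\le N$, then with probability at least $1-e^{-c\theta}$,*

$$\Big\|\Sigma^{1/2}\Big(\mathrm{Id}-\sum_jP^{(j)}\Big)\Big\|^2\lesssim_K\frac{\theta^2\operatorname{Tr}(\Sigma)}d.$$

*Proof.* Step 3 uses only the bits, so we take $U,V$ as in setting (A). Fix a nonempty $I_j$ and restrict all vectors and matrices to it. There $\theta\sigma_i^2\le4L_j^2$, and hence

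$$\Gamma:=\mathbb E(VV^T)\succeq\Sigma+\tfrac12L_j^2\mathrm{Id},\qquad\|V\|_{L^{2\theta}}^2\le\sum_{i\in I_j}\|V_i\|_{L^{2\theta}}^2\lesssim_KL_j^2|I_j|.$$

Set $t_j=C'\theta L_j^2|I_j|/d$ and $W=\bar W=(\Gamma+t_j\mathrm{Id})^{-1/2}V$. By (3), Lemma 7 applies with $a\lesssim_K1$ and $b\lesssim_Kd/(C'\theta)$. For $C'=C'(K)$ large, the resulting deviation is at most $1/2$. Thus, for all $x$,

$$\frac1d\sum_k\langle V_k,x\rangle^2\ge\tfrac12x^T\Gamma x-\tfrac12t_j\|x\|_2^2.$$

On $\mathcal E$ the left side vanishes whenever $P^{(j)}x=0$. For such $x$ we obtain $x^T\Sigma x\le t_j\|x\|_2^2$.

Returning to $\mathbb R^p$, this says that $\|\Sigma^{1/2}(\Pi_j-P^{(j)})\Sigma^{1/2}\|\le t_j$. Now sum over $j$ and use $\sum_jL_j^2|I_j|=\sum_i\Lambda_i^2\lesssim\theta\operatorname{Tr}(\Sigma)$. ∎

### 4.3 Proof of Theorem 2

Write $r=r(\Sigma)$. Since $r\le\min\{\rho,n,p\}$, we have $\kappa r/n\le2\Phi_\gamma(n,p,r)^2\le2$. It therefore suffices to prove the first bound.

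*Setting (C).* For nonempty $I_j$ and $I_{j'}$, apply Lemma 7 to $\Pi_jV$ and $\Pi_{j'}\bar V$. By (3) and Lemma 8 we may take $a\lesssim_K\theta\|\Sigma\|$ and $b\lesssim_K\theta\operatorname{Tr}(\Sigma)$. Each block thus has error $\lesssim_K\theta^4\|\Sigma\|\sqrt{r/n}$, and there are at most $\theta^2$ blocks.

*Settings (A) and (B).* Put $d_*=n^{2/(2+\gamma)}\rho^{\gamma/(2+\gamma)}$. Then

$$d\simeq\min\{N,d_*\},\qquad \frac n{d_*}=\Big(\frac{d_*}\rho\Big)^{\gamma/2},\qquad\kappa=1+\Big(\frac{\min\{d_*,p\}}\rho\Big)^{\gamma/2}.$$

We split the error as

$$\|\hat\Sigma-\Sigma\|\le\|\hat\Sigma-P\Sigma P\|+2\|\Sigma\|^{1/2}\|\Sigma^{1/2}(\mathrm{Id}-P)\|.\tag{6}$$

The last term vanishes if $d\ge p$. If $d<p$, then either $d=N$, or $d_*\simeq d<p$. In both cases $n/d\lesssim\theta^2\kappa$. By Lemma 9, the last term in (6) is $\lesssim_K\theta^2\|\Sigma\|\sqrt{\kappa r/n}$.

For the first term, condition also on Step 3. The rank $D$ of $P$ satisfies $D\le\min\{p,\theta d\}$, so $(D/\rho)^{\gamma/2}\lesssim\theta\kappa$. At scale $\lambda=L_1\le\theta s$, consider

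$$v=\Big\|\sum_iP_{ii}\,\mathbb E(\xi_i^2\mid X)\Big\|_{L^\theta}.$$

In (A) we have $v\le\lambda^2D\le\theta^2\operatorname{Tr}(\Sigma)D/\rho$. In (B), Cauchy–Schwarz and $\sum_iP_{ii}^2\le D$ give

$$v\lesssim_K\lambda\sqrt\theta\sum_iP_{ii}\sigma_i\le\theta^{3/2}s\sqrt{D\operatorname{Tr}(\Sigma)}=\theta^{3/2}\operatorname{Tr}(\Sigma)\sqrt{D/\rho}.$$

In either case $v\lesssim_K\theta^3\kappa\operatorname{Tr}(\Sigma)$.

Apply (4) with $q=2\theta$, conditionally on $X$, to the sum of column vectors $P\xi=\sum_i\xi_iPe_i$. Both variance terms are at most $\sum_iP_{ii}\mathbb E(\xi_i^2\mid X)$. Therefore

$$\|PV\|_{L^{2\theta}}^2\lesssim_K\theta\operatorname{Tr}(\Sigma)+\theta v+\theta^2\lambda^2\lesssim_K\theta^4\kappa\operatorname{Tr}(\Sigma).$$

By (3), $\|PV\|_{\psi_2}^2\lesssim_K\theta^2\|\Sigma\|$. The same estimates hold for $P\bar V$, and no entry is clipped on $\mathcal E$. Lemma 7 now yields

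$$\|\hat\Sigma-P\Sigma P\|\lesssim_K\|\Sigma\|\Big(\theta^{9/2}\sqrt{\frac{\kappa r}n}+\theta^7\frac{\kappa r}n\Big).$$

Since $\kappa r/n\le2$, the proof is complete. ∎

### 4.4 Proof of Theorem 4

The following construction also serves for Theorem 6. Fix integers $m,d\ge1$ and $\delta\in(0,1]$ such that

$$m\le r,\qquad d\delta^2\le r,\qquad2m+d\le p.\tag{7}$$

Put $T=\sqrt{\log(em)}$ and $\nu=m^{-1/2}$. For $\omega\in\{\pm1\}^d$ and $0\le\alpha\le1/2$, let $(h,g)\in\{\pm1\}\times\{\pm1\}^d$ have density

$$1+\alpha h\sin\big(\langle\omega,g\rangle/\sqrt d\big)$$

with respect to the uniform law. Both $h$ and $g$ are then marginally uniform.

Take uniform signs $\zeta_i,\zeta_i',\eta_i$, Bernoulli variables $b_i$ with mean $\nu$, and an index $J$ uniform on $\{1,\dots,m\}$. All of these are independent of each other and of $(h,g)$. Define $Z,Z'\in\mathbb R^m$ and $W\in\mathbb R^d$ by

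$$Z_i=\zeta_i+b_i(T\zeta_i+h),\qquad W_i=\delta(2\eta_i+g_i),\qquad Z_i'=\zeta_i'\big(1+(T+1)\mathbf 1_{J=i}\big).$$

Finally, let $X=c_0(Z,W,Z',0)\in\mathbb R^p$, with a small absolute constant $c_0$. The block $Z'$ ensures that $\|X\|_\infty=c_0(T+2)$ is deterministic, so the norms carry no information.

Apply $Q$ entry-wise to $Z/\lambda$, and let $H_Z^2(\lambda)$ be the squared Hellinger distance between the output laws given $h=1$ and given $h=-1$. Define $H_W^2(\lambda)$ in the same way for the single entry $W_1/\lambda$, given $g_1=\pm1$.

**Lemma 10.** *The laws above belong to $\mathcal P(p,r,K_0)$ for an absolute constant $K_0$. Suppose that $H_Z^2(\lambda)H_W^2(\lambda)\le\mathcal I$ for all $\lambda>0$. Then for every single-scale scheme for $Q$, one of these laws gives, with probability greater than $1/3$,*

$$\|\hat\Sigma-\Sigma\|\ge c_1\delta\min\Big\{1,\sqrt{\frac d{n\mathcal I}}\Big\},$$

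*where $c_1\in(0,1)$ is an absolute constant.*

*Proof. Covariance.* Let $u=\nu(1,\dots,1)\in\mathbb R^m$, a unit vector, and $t=d^{-1/2}$. Direct computation gives

$$\mathbb EZZ^T=v\,\mathrm{Id}+uu^T,\quad\mathbb EWW^T=5\delta^2\mathrm{Id},\quad\mathbb EZ'Z'^T=v'\mathrm{Id},\quad\mathbb EWZ^T=\frac{\alpha\beta\delta}{\sqrt d}\,\omega u^T.$$

Here $v=1+\nu(T+1)^2-\nu^2$ and $v'=1+((T+2)^2-1)/m$ lie between $1$ and an absolute constant, and $\beta=t^{-1}\sin(t)\cos^{d-1}(t)\in[0.4,1]$. By (7), a small enough $c_0$ gives $\|\Sigma\|\le1$ and $\operatorname{Tr}(\Sigma)\le r$. Since $\alpha\beta\le1/2$, we also have, for $x=(x_Z,x_W,x_{Z'},x_0)$,

$$x^T\Sigma x\ge\tfrac12c_0^2\big(\|x_Z\|_2^2+\delta^2\|x_W\|_2^2+\|x_{Z'}\|_2^2\big).$$

*Subgaussianity.* By the last display, it suffices to bound the $\psi_2$-norms of $Z$, $W/\delta$ and $Z'$ by absolute constants. The vector $W/\delta$ has independent, bounded, centered entries. Next,

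$$Z=\big(\zeta_i(1+Tb_i)\big)_i+h\,(b_i-\nu)_i+hu.$$

The first vector has independent centered entries, which are uniformly subgaussian because $\mathbb Ee^{T^2b_i/2}\le1+\sqrt e$. The second has independent, bounded, centered entries up to a common sign. The third has length one.

Finally, for a unit vector $x$, convexity gives $\mathbb Ee^{T^2x_J^2}\le1+e^{T^2}\mathbb Ex_J^2=1+e$. This handles $Z'$, since $|\langle Z',x\rangle|\le|\langle\zeta',x\rangle|+2T|x_J|$.

*Information in one sample.* Fix a scale, written as $c_0\lambda$, and let $\mathbb E_0$ refer to $\alpha=0$. Let $\mu_0$ and $\mu_i$ be the $\mathbb E_0$-conditional means of $h$ and $g_i$ given the outputs. The pairs ($h$, output of $Z$) and ($g_i$, output of $W_i$) are independent under $\mathbb E_0$. Hence so are $\mu_0,\dots,\mu_d$.

If a uniform sign selects one of two laws $P,P'$, its conditional mean has second moment

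$$\frac12\int\frac{(dP-dP')^2}{dP+dP'}\le H^2(P,P').$$

Therefore $\mathbb E_0(\mu_0^2\mu_i^2)\le\mathcal I$. The likelihood ratio of the outputs under $\omega$, relative to $\alpha=0$, is the conditional expectation of the density of $(h,g)$. By independence it equals

$$f_\omega=1+\alpha\mu_0\operatorname{Im}\prod_{i=1}^d\big(\cos t+\mathrm i\,\omega_i\mu_i\sin t\big).$$

Each factor has modulus at most one, so $f_\omega\ge1/2$. If $\omega$ and $\omega'$ differ only in position $i$, then $|f_\omega-f_{\omega'}|\le2\alpha t|\mu_0\mu_i|$. The relative entropy of the two output laws is thus at most

$$\mathbb E_0\frac{(f_\omega-f_{\omega'})^2}{f_{\omega'}}\le\frac{8\alpha^2\mathcal I}d.$$

*Reduction to testing.* The last bound holds at every scale. By the chain rule, the laws of the complete data under $\omega$ and $\omega'$ have relative entropy at most $8n\alpha^2\mathcal I/d$, however the scales are chosen. Take $\alpha^2=\min\{1/4,d/(400n\mathcal I)\}$. Pinsker's inequality then bounds their total variation distance by $1/10$.

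Draw $\omega$ uniformly. Extend $u$ by zeros, and let $\hat\omega$ be the sign vector of the $W$-block of $\hat\Sigma u$. Each $\hat\omega_i$ is wrong with probability at least $0.45$. The fraction $\phi$ of wrong signs therefore satisfies $\mathbb P(\phi\ge0.1)\ge0.35/0.9>1/3$, and this holds for some fixed $\omega$ as well.

The $W$-block of $\Sigma u$ is $c_0^2\alpha\beta\delta\,\omega/\sqrt d$. Hence $\|\hat\Sigma-\Sigma\|\ge c_0^2\alpha\beta\delta\sqrt\phi$, which proves the lemma. ∎

*Proof of Theorem 4.* Take $m=1$, so that $Z=2\zeta_1+h$. Given $h=1$, $Z$ is uniform on $\{3,-1\}$, and given $h=-1$ it is uniform on $\{1,-3\}$. Convexity and (2) give $H_Z^2(\lambda)\le A\lambda^\gamma$, and in the same way $H_W^2(\lambda)\le A(\delta/\lambda)^\gamma$. We may thus take $\mathcal I=A^2\delta^\gamma$. Choose

$$\delta^2=\max\{(r/n)^{2/(2+\gamma)},\,r/p\},\qquad d=\lfloor r/(3\delta^2)\rfloor.$$

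Then (7) holds and $d\simeq r/\delta^2$. Lemma 10 gives an error

$$\gtrsim A^{-1}\min\Big\{\delta,\sqrt{\frac r{n\delta^\gamma}}\Big\}=A^{-1}\sqrt{\frac r{n\delta^\gamma}}=A^{-1}\Phi_\gamma(n,p,r).$$

It remains to treat the three settings. In (A) and (B), $Q_x=Q_{3x}$ for $|x|\ge1$, so let $|x|<1$.

- In (A) with $|x|\le1/6$, the success probabilities $(1+x)/2$ and $(1+3x)/2$ of each bit lie in $[1/4,3/4]$, and so $H^2\le4x^2$. For $|x|>1/6$ we have $H^2\le2\le72x^2$.
- In (B), the outputs differ only if one of the two thresholds lies between $x$ and $3x$. This has probability at most $2|x|$, so $H^2\le4|x|$.
- Any scheme in (C) can be simulated from unquantized samples, and the identity quantizer satisfies (2) with $\gamma=0$ and $A=2$. ∎

## Appendix A. Proof of Theorem 6

### A.1 Lower bound

We use Lemma 10 with $m=\lfloor r\rfloor\ge3$, so that $T^2>2$. If $\lambda\le T$, every entry of $Z$ with $b_i=1$ has modulus at least $\lambda$, and both of its bits equal $\zeta_i$. The other entries do not involve $h$. Hence $H_Z^2(\lambda)=0$.

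Now let $\lambda>T$. Given $h$, the $m$ pairs of bits are i.i.d. The case $b_i=0$ alone gives each of the four outcomes probability at least $(1-\nu)(1-\lambda^{-2})/4\ge1/20$. Changing $h$ changes these probabilities by at most $2\nu/\lambda$. Thus

$$H_Z^2(\lambda)\lesssim m\nu^2/\lambda^2=\lambda^{-2}.$$

Since also $H_W^2(\lambda)\lesssim\delta^2/\lambda^2$, we may take $\mathcal I\simeq\delta^2/T^4$.

Set $\delta=2\varepsilon/c_1$ and $d=\lfloor r/\delta^2\rfloor$. For small $\varepsilon$, the assumption $p\ge r/\varepsilon^2$ implies (7). If $n\le d/\mathcal I$, the error is at least $2\varepsilon$ with probability greater than $1/3$. Therefore $n^*(\varepsilon)>d/\mathcal I\gtrsim r\log^2(r)/\varepsilon^4$.

### A.2 Upper bound

Let $n=\lceil r\log^2(r)/\varepsilon^4\rceil$. Assuming only $3\le r\le p\le\exp(\varepsilon^{-1/100})$, we construct a scheme whose error is $\lesssim_K\varepsilon$ with probability at least $2/3$. Dividing $\varepsilon$ by a constant then gives the claim.

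We may assume $\Sigma\neq0$. Take $\theta=\lceil C\log(2np)\rceil$. Throughout, $\varepsilon$ is small in terms of $K$. In particular, $\theta\le\varepsilon^{-1/50}$ and $n\ge\theta^6$.

**A first subspace.** Run Steps 1–3 with $d=\lceil r\varepsilon^{-9/4}\rceil\le N$. Let $\Pi_-$ project onto the entries with $\Lambda_i\le\varepsilon^{2/3}$, and put

$$\Pi_+=\mathrm{Id}-\Pi_-,\qquad R=\sum_{j:L_j\le\varepsilon^{2/3}}P^{(j)}.$$

By (5), the entries selected by $\Pi_-$ have $\sigma_i\le\varepsilon^{2/3}$, and the number of remaining entries is $\lesssim\theta r\varepsilon^{-4/3}$. Together with Lemma 9, this gives

$$\operatorname{rank}\Pi_+\le r\varepsilon^{-3/2},\qquad\operatorname{rank}R\le\theta d,\qquad\|\Sigma^{1/2}(\Pi_--R)\|\le\varepsilon.\tag{8}$$

**Reducing its dimension.** Quantize one more batch at scale $\varepsilon^{2/3}$, and let $S$ be the symmetric part of $\frac1N\sum_kRU_k\bar U_k^TR$. On $\mathcal E$ we have $RU_k=RV_k$ and $R\bar U_k=R\bar V_k$.

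Put $G=R\Sigma R+\varepsilon^{4/3}\mathrm{Id}$. By (3), the vectors $G^{-1/2}RV$ and $G^{-1/2}R\bar V$ have $\psi_2$-norm $\lesssim_K1$, and they lie in the range of $R$. Lemma 7 applies to them with $a\lesssim_K1$ and $b\lesssim_K\theta^2d$. Since $\theta^3d/N\lesssim\theta^5\varepsilon^{7/4}\le\varepsilon^{33/20}$, the deviation is at most $\varepsilon^{2/3}$. Hence every unit vector $x$ in the range of $R$ satisfies

$$|x^TSx-x^T\Sigma x|\le\varepsilon^{2/3}x^TGx\le\tfrac12x^T\Sigma x+\varepsilon^2.\tag{9}$$

So far we have used at most $(2\theta+2)N\le n/2$ samples. The bounds (5), (8) and (9) hold with probability at least $1-e^{-c\theta}$, and we condition on such an outcome.

Let $\bar\ell=\lceil\log_2(1/\varepsilon)\rceil$. For $1\le\ell\le\bar\ell$, let $R_\ell$ be the spectral projection of $S$ for the eigenvalues above $4^\ell\varepsilon^2$. Set $P_\ell=\Pi_++R_\ell$ and $P_{\bar\ell+1}=0$. These projections decrease with $\ell$.

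By (9), unit vectors in the range of $R_\ell$ have $x^T\Sigma x\ge4^\ell\varepsilon^2/2$. Those in the range of $R-R_\ell$ have $x^T\Sigma x\le4^{\ell+1}\varepsilon^2$. With (8) and $\operatorname{Tr}(\Sigma)\le r$, we get

$$d_\ell:=\operatorname{rank}P_\ell\le r\varepsilon^{-3/2}+2r4^{-\ell}\varepsilon^{-2},\qquad\|\Sigma^{1/2}(\mathrm{Id}-P_\ell)\|\lesssim2^\ell\varepsilon.\tag{10}$$

The second bound also holds for $\ell=\bar\ell+1$, because $\|\Sigma\|\le1$.

**The estimator.** For each $\ell\le\bar\ell$, quantize $n_\ell=\lfloor n/(4\ell^2)\rfloor$ fresh samples at the scale $\lambda$ given by

$$\lambda^2=4K^2t_\ell,\qquad t_\ell=C'(\ell+\log r),$$

with $C'=C'(K)\ge1$ large. Note that $\sum_\ell n_\ell\le n/2$ and $n_\ell\ge d_\ell$. Let $S_\ell$ be the average of $U_k\bar U_k^T$ over these samples, and output

$$\hat\Sigma=\sum_{\ell=1}^{\bar\ell}\mathcal T_\ell(S_\ell),\qquad\mathcal T_\ell(B)=P_\ell BP_\ell-P_{\ell+1}BP_{\ell+1}.$$

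We have $\sum_\ell\mathcal T_\ell(\Sigma)=P_1\Sigma P_1$, and $\|\Sigma-P_1\Sigma P_1\|\lesssim\varepsilon$ by (10). It remains to bound the bias and the fluctuation at each level.

**Bias.** At level $\ell$, let $O=X-[X]_\lambda$. For any set $I$ of entries,

$$\|(O_i)_{i\in I}\|_{L^4}^2\le\sum_{i\in I}\|X_i\|_{L^8}^2\,\mathbb P(|X_i|>\lambda)^{1/4}\lesssim_Kr\max_{i\in I}e^{-t_\ell/\sigma_i^2}.$$

We always have $\sigma_i\le1$. For the entries selected by $\Pi_-$, moreover, $t_\ell/\sigma_i^2\ge t_\ell+\varepsilon^{-4/3}-1$. Hence

$$\|O\|_{L^4}\le4^{-\ell},\qquad\|\Pi_-O\|_{L^4}\le\varepsilon4^{-\ell}.\tag{11}$$

Let $\Delta_\ell=P_\ell-P_{\ell+1}$. Then $\|\Delta_\ell O\|_{L^2}\le\varepsilon2^{-\ell}$. For $\ell<\bar\ell$ this follows from $\Delta_\ell\preceq\Pi_-$, and for $\ell=\bar\ell$ from $2^{-\bar\ell}\le\varepsilon$.

The matrix

$$B_\ell=\mathbb ES_\ell-\Sigma=-\mathbb E(XO^T)-\mathbb E\big(O(X-O)^T\big)$$

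is symmetric, and $\mathcal T_\ell(B_\ell)=\Delta_\ell B_\ell P_\ell+P_{\ell+1}B_\ell\Delta_\ell$. By Cauchy–Schwarz, (10) and (11),

$$\|\mathcal T_\ell(B_\ell)\|\le2\|\Delta_\ell B_\ell\|\le2\|\Sigma^{1/2}\Delta_\ell\|\,\|O\|_{L^2}+4\|\Delta_\ell O\|_{L^2}\lesssim\varepsilon2^{-\ell}.$$

The total bias is thus $\lesssim\varepsilon$.

**Fluctuation.** We may assume $d_\ell\ge1$. Since $U=V-O$ and $\bar U=\bar V-O$,

$$U\bar U^T=V\bar V^T+\big(OO^T-O\bar V^T-VO^T\big).$$

For unit vectors $x,y$, the product $\langle V,x\rangle\langle\bar V,y\rangle$ has subexponential norm $\lesssim_K\lambda^2$, by (3). Apply Bernstein's inequality and a union bound over a $1/4$-net, of size at most $9^{d_\ell}$, of the unit sphere in the range of $P_\ell$ [16, Theorem 2.8.1 and Section 4.4]. The centered average of $P_\ell V\bar V^TP_\ell$ then has expected norm $\lesssim_K\lambda^2\sqrt{d_\ell/n_\ell}$.

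After compression by $P_\ell$, the term in parentheses has root mean square Frobenius norm at most

$$\|O\|_{L^4}^2+2\|O\|_{L^4}\|P_\ell V\|_{L^4}\lesssim_K\lambda\sqrt{d_\ell}.$$

By independence, its centered average obeys the same bound as the first term. Using (10), we conclude that

$$\sum_\ell\mathbb E\|\mathcal T_\ell(S_\ell-\mathbb ES_\ell)\|\lesssim_K\sqrt{\frac rn}\sum_{\ell=1}^{\bar\ell}\ell(\ell+\log r)\big(\varepsilon^{-3/4}+2^{-\ell}\varepsilon^{-1}\big)\lesssim\sqrt{\frac rn}\,\frac{\log r}\varepsilon\le\varepsilon.$$

Markov's inequality finishes the proof. ∎

## References

[1] J. Acharya, C. L. Canonne, Z. Sun and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023.

[2] J. Chen and M. K. Ng. A parameter-free two-bit covariance estimator with improved operator norm error rate. arXiv:2308.16059.

[3] J. Chen, C.-L. Wang, M. K. Ng and D. Wang. High dimensional statistical estimation under uniformly dithered one-bit quantization. *IEEE Trans. Inf. Theory*, 2023.

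[4] Z. Cheng and S. Chen. Fixed-threshold one-bit Toeplitz covariance estimation under sparse-ruler sampling. arXiv:2606.11110.

[5] P. E. Debevec and J. Malik. Recovering high dynamic range radiance maps from photographs. *SIGGRAPH*, 1997.

[6] S. Dirksen. Itô isomorphisms for $L^p$-valued Poisson stochastic integrals. *Ann. Probab.*, 42(6):2595–2643, 2014.

[7] S. Dirksen and J. Maly. Tuning-free one-bit covariance estimation using data-driven dithering. arXiv:2307.12613.

[8] S. Dirksen, J. Maly and H. Rauhut. Covariance estimation under one-bit quantization. *Ann. Statist.*, 50(6):3538–3562, 2022.

[9] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 56(3):607–617, 2008.

[10] R. M. Gray and T. G. Stockham. Dithered quantizers. *IEEE Trans. Inf. Theory*, 39(3):805–812, 1993.

[11] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23:110–133, 2017.

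[12] I. Lau and J. Scarlett. Sequential 1-bit mean estimation with near-optimal sample complexity. arXiv:2509.21940.

[13] A. Lewbel. Semiparametric estimation of location and other discrete choice moments. *Econometric Theory*, 13(1):32–51, 1997.

[14] M. R. Rahmani, M. H. Yassaee and M. R. Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

[15] M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*, 54(4), 2007.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
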